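# A Short Proof That the Minimax Linear Estimator of the Retargeted Mean Is Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel balancing weights make the sample on which an outcome is observed resemble the sample over which its mean is wanted. Hirshberg, Maleki, and Zubizarreta (2019) proved that the resulting weighted average is semiparametrically efficient. Their argument combines operator concentration, local Rademacher complexities, and bounds on the eigenvalues and eigenfunctions of the kernel. We give a proof that uses one orthogonal projection, the variance of a sum of martingale differences, and dominated convergence. It handles the bias and the convergence of the weights together, and it shows that the smoothness conditions on the kernel, the source condition, and strict overlap can be dropped. The same decomposition yields explicit finite sample moment bounds.

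**Keywords:** causal inference, covariate balance, kernel methods, orthogonal projection, semiparametric efficiency.

## 1 Introduction

We consider an observational study in which unit $i$ has covariates $X_i$, a treatment $W_i\in\{0,\dots,C\}$, and an outcome $Y_i=Y_i^{(W_i)}$. A known indicator $T_i=T(X_i,W_i)$ selects a target group, and we want the mean outcome that this group would have under treatment $0$. Write $Z_i=1_{\{W_i=0\}}$ and $\nu(\cdot)=P\{X_i\in\cdot\,,\,Z_i=1\}$. Two standard assumptions identify this mean.

**Assumption 1 (Overlap).** The measure $P\{X_i\in\cdot\,,\,T_i=1\}$ has a density $g$ with respect to $\nu$. Equivalently, $E[T_i\mid X_i]=g(X_i)E[Z_i\mid X_i]$.

**Assumption 2 (Unconfoundedness).** $E[Y_i^{(0)}\mid X_i,T_i=1]=m(X_i)$, where $m(x)=E[Y_i\mid X_i=x,Z_i=1]$.

The retargeted mean is then $\psi^c=\psi/p_T$, where $\psi=E[T_im(X_i)]$ and $p_T=E[T_i]>0$. Fix $\sigma>0$ and a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with norm $\|\cdot\|$, and write $|\cdot|$ for the Euclidean norm. The minimax linear estimators of $\psi$ and $\psi^c$ are

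$$
\hat\psi=\frac1n\sum_{i=1}^n Z_i\hat\gamma_iY_i,\qquad \hat\psi^c=\frac{n}{n_T}\hat\psi,\qquad n_T=\sum_{i=1}^nT_i,
$$

with weights

$$
\hat\gamma=\operatorname*{arg\,min}_{\gamma\in\mathbb R^n}\ I^2(\gamma)+\frac{\sigma^2}{n^2}|\gamma|^2,\qquad I(\gamma)=\sup_{\|f\|\le1}\frac1n\sum_{i=1}^n(Z_i\gamma_i-T_i)f(X_i). \tag{1}
$$

The main theorem of Hirshberg, Maleki, and Zubizarreta (2019, Theorem 2), henceforth HMZ, says that these estimators are semiparametrically efficient. This amounts to two claims: the bias of $\hat\psi$ is $o_p(n^{-1/2})$, and its noise is asymptotically that of the inverse probability weights $\gamma_i^\star=Z_ig(X_i)$. We obtain both by bounding the length of a single vector.

### 1.1 Understanding the Remainder

Let $K_x\in\mathcal H$ represent evaluation at $x$, so that $f(x)=\langle K_x,f\rangle$. Then

$$
nI(\gamma)=\|b(\gamma)\|\quad\text{for}\quad b(\gamma)=\sum_{i=1}^n(T_i-Z_i\gamma_i)K_{X_i},
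$$

and $\hat\gamma$ minimizes $\|b(\gamma)\|^2+\sigma^2|\gamma|^2$. Define

$$
\varepsilon_i=Z_i\{Y_i-m(X_i)\},\qquad \iota_i=T_im(X_i)-\psi+\gamma_i^\star\varepsilon_i .
$$

When $m\in\mathcal H$, the remainder $R=\hat\psi-\psi-n^{-1}\sum_i\iota_i$ is the sum of a bias term and a noise term,

$$
R=B+N,\qquad B=-\frac1n\langle b(\hat\gamma),m\rangle,\qquad N=\frac1n\sum_{i=1}^n(\hat\gamma_i-\gamma_i^\star)\varepsilon_i. \tag{2}
$$

Both are controlled by the vector

$$
r=\big(b(\hat\gamma),\ \sigma(\gamma^\star-\hat\gamma)\big)
$$

in the Hilbert space $\mathcal H\oplus\mathbb R^n$, whose norm we also write as $\|\cdot\|$.

In this space, (1) is a least squares problem with regressors $a_i=(Z_iK_{X_i},\,\sigma e_i)$, where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. Let $\Pi_k$ be the orthogonal projection onto the span of $a_1,\dots,a_k$, with $\Pi_0=0$, and let $\Pi_k^\perp$ be the complementary projection. We can find both $\Pi_nr$ and $\Pi_n^\perp r$ without solving for the weights.

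**Lemma 1.** *Let $u_i=T_i-\gamma_i^\star$ and, for any $h\in\mathcal H$, put*

$$
y=\sum_{i=1}^nu_i\,(K_{X_i},0),\qquad z_h=\Big(\sigma^2h,\ \sigma\sum_{i=1}^nZ_i\{g(X_i)-h(X_i)\}e_i\Big).
$$

*Then $r=\Pi_n^\perp y+\Pi_nz_h$.*

The vector $z_h$ is short when $h$ approximates $g$. The vector $y$ is the imbalance left by the inverse probability weights. Its length is typically of order $n^{1/2}$, which is why HMZ observe that a direct comparison with those weights cannot show negligible bias. But only $\Pi_n^\perp y$ enters the lemma. This is much shorter, because each $(K_{X_i},0)$ is nearly an average of the regressors $a_j$ belonging to earlier units with similar covariates.

### 1.2 Related Work

Kallus (2020) and Wong and Chan (2018) established $n^{-1/2}$ rates for kernel balancing estimators, and HMZ established efficiency. HMZ bound $B$ by passing to kernel ridge regression and showing that an empirical covariance operator concentrates, which requires sup-norm bounds on eigenfunctions. They bound $N$ separately, using the empirical process analysis of the weights in Hirshberg and Wager (2021). Our numbering and comparisons refer to the January 2019 version of HMZ.

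The closest later result we know is that of Kong (2025, Theorem 2), who shows that the worst-case bias of minimax weights is negligible over general Donsker classes. It assumes that the Riesz representer lies in a multiple of the class. Here that means $g\in\mathcal H$, so it does not contain the theorem of HMZ. Bruns-Smith et al. (2023) discuss undersmoothed kernel ridge regression under source and spectral conditions. Newey and Robins (2018) and Han and Ding (2026) use least squares geometry to prove efficiency of the analogous sieve estimators, under growth and approximation conditions on the sieve.

Our ingredients are familiar in other settings. Lemma 1 is an instance of the hypercircle argument of Prager and Synge (1947). Treating the units in sequence is a second moment version of the analysis of self-normalized sums in Lai and Wei (1982) and Abbasi-Yadkori et al. (2011). The quantity $\rho_k$ below is a Gaussian process posterior variance, and bounding it by counting nearby observations is a known device (e.g., Lederer et al., 2019). The log-determinant calculation in Appendix B follows Seeger et al. (2008) and Srinivas et al. (2010). Mourtada and Rosasco (2022) avoid matrix concentration in a similar spirit, using exchangeability to bound the prediction error of ridge regression. Our contribution is to reduce the efficiency theorem to these elementary facts.

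## 2 Background on Reproducing Kernel Hilbert Spaces

We take $\mathcal H$ to be a separable RKHS of measurable functions with a bounded kernel $K(x,x')=\langle K_x,K_{x'}\rangle$, and write $M=\sup_x\|K_x\|$. The map $x\mapsto K_x$ is measurable because its coordinates in an orthonormal basis are. The efficiency theorem uses nothing more.

This covers the framework of HMZ, in which $K$ is continuous on the support $\mathcal X$ of $\nu$, a compact metric space. Units with covariates outside $\mathcal X$ have $T_i=Z_i=0$ almost surely, and we may set $K_x=0$ there.

For the finite sample bounds only, we work in that framework and use Mercer's theorem (Cucker and Zhou, 2007, Chapter 4). If $\mathcal H$ is dense in $L_2(\nu)$, the operator $Lf=\int f(x)K_x\,d\nu(x)$ has eigenvalues $\mu_j>0$ and eigenfunctions $\phi_j$ that form an orthonormal basis of $L_2(\nu)$. The functions $\mu_j^{1/2}\phi_j$ form an orthonormal basis of $\mathcal H$. We measure the smoothness of $f=\sum_jf_j\phi_j$ by $\|f\|_\kappa^2=\sum_j\mu_j^{-2\kappa}f_j^2$.

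## 3 Main Results

**Setting.** The observations $(X_i,W_i,Y_i)$ are iid, Assumption 1 holds with $g\in L_2(\nu)$, and $\operatorname{var}[Y_i\mid X_i,Z_i=1]\le\bar v<\infty$. The space $\mathcal H$ is separable with a bounded kernel. HMZ likewise use a bounded conditional variance (their equation 14), and they take $g$ to be bounded (their Remark 2).

**Theorem 2.** *Suppose that $\mathcal H$ is dense in $L_2(\nu)$ and $m\in\mathcal H$. For every fixed $\sigma>0$, $nE[R^2]\to0$. In particular,*

$$
\hat\psi-\psi=\frac1n\sum_{i=1}^n\iota_i+o_p(n^{-1/2}), \tag{3}
$$

$$
\hat\psi^c-\psi^c=\frac1n\sum_{i=1}^n\iota_i^c+o_p(n^{-1/2}),\qquad \iota_i^c=\frac{\iota_i-\psi^c(T_i-p_T)}{p_T}, \tag{4}
$$

*and both estimators are regular and semiparametrically efficient in the nonparametric model.*

With quantitative assumptions, Lemma 1 also gives rates. The next result is not used to prove Theorem 2.

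**Theorem 3.** *Suppose in addition that $K$ is continuous on the compact metric support of $\nu$ and that $g\le G$. Let $\|m\|_{\kappa_m}$ and $\|g\|_{\kappa_g}$ be finite for some $\kappa_m\in[1/2,1]$ and $\kappa_g\in[0,1/2]$. For any $n$ and $\sigma$, put $\lambda=\sigma^2/n$, $\theta=1+M^2/\sigma^2$, and*

$$
\Delta=\lambda^{2\kappa_g}\|g\|_{\kappa_g}^2+\frac{\theta G(1+G)}{n}\sum_j\log(1+\mu_j/\lambda).
$$

*Then $nE[N^2]\le\bar v\Delta$. If $\kappa_m+\kappa_g\le1$, then also $E|B|\le3\|m\|_{\kappa_m}\lambda^{\kappa_m}(\theta\Delta)^{1/2}$.*

Three remarks compare these statements with those of HMZ.

**Remark 1.** Theorem 2 omits their smoothness Assumptions 3 and 4, their source condition (10), and the boundedness of $g$. In particular, it applies to the Sobolev space $H^s$ on a cube in $\mathbb R^d$ for every $s>d/2$. Their Assumption 3 asks for $s>d$, which their Remark 2 suggests should be unnecessary.

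**Remark 2.** Our (3) is their equation (11). Their equation (12) has $\iota_i/p_T$ where our (4) has $\iota_i^c$. These agree when $p_T=1$, as in the missing outcomes problem, or when $\psi^c=0$. Otherwise the two expansions differ by $p_T^{-1}\psi^c(n_T/n-p_T)$, which is of exact order $n^{-1/2}$. The printed formula omits this fluctuation of the denominator, and (4) is the corrected statement.

**Remark 3.** If $\mu_j=O(j^{-\alpha})$ with $\alpha>1$, comparison with an integral shows that the sum in $\Delta$ is $O(\lambda^{-1/\alpha})$. Theorem 3 is a counterpart in expectation to the tail bounds through which HMZ reach efficiency (their Theorem 3). We bypass those bounds and do not reprove them. The restriction $\kappa_m+\kappa_g\le1$ is needed: if $\mathcal X$ is a single point and $K=T_i=Z_i=1$, every smoothness condition holds, yet $B=-m\lambda/(1+\lambda)$.

### 3.1 Proof of the Main Theorem

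**Proof of Lemma 1.** By definition, $r-y=\sum_i(\gamma_i^\star-\hat\gamma_i)a_i$, so $\Pi_n^\perp r=\Pi_n^\perp y$. The first order condition for (1) is $Z_i\langle b(\hat\gamma),K_{X_i}\rangle=\sigma^2\hat\gamma_i$. This and the reproducing property give

$$
\langle r,a_i\rangle=\sigma^2\gamma_i^\star=\langle z_h,a_i\rangle\quad\text{for every } i,
$$

so $\Pi_nr=\Pi_nz_h$. $\square$

**Proof of Theorem 2.** Given the design $(X_i,W_i)_{i\le n}$, the weights are fixed and the $\varepsilon_i$ are independent, with mean zero and variance at most $\bar v$. Hence (2) gives

$$
n^2E[R^2]\le\|m\|^2E\|b(\hat\gamma)\|^2+\bar v\,E|\hat\gamma-\gamma^\star|^2\le\max\{\|m\|^2,\bar v/\sigma^2\}\,E\|r\|^2 .
$$

By Lemma 1, for every fixed $h\in\mathcal H$,

$$
\frac1nE\|r\|^2\le\frac1nE\|\Pi_n^\perp y\|^2+\frac1nE\|z_h\|^2,\qquad
\frac1nE\|z_h\|^2=\sigma^2\|g-h\|_{L_2(\nu)}^2+\frac{\sigma^4}{n}\|h\|^2. \tag{5}
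$$

The last expression tends to $\sigma^2\|g-h\|^2_{L_2(\nu)}$, which density makes as small as we like. So it suffices to show that $E\|\Pi_n^\perp y\|^2=o(n)$.

*Project each unit on its predecessors.* Let $w_i=\Pi_{i-1}^\perp(K_{X_i},0)$. Then $\|w_i\|^2=\rho_{i-1}(X_i)$, where

$$
\rho_k(x)=\min_{c\in\mathbb R^k}\Big\{\Big\|K_x-\sum_{j\le k}c_jZ_jK_{X_j}\Big\|^2+\sigma^2|c|^2\Big\}\le M^2 .
$$

Since $\Pi_n^\perp\Pi_{i-1}^\perp=\Pi_n^\perp$, we have $\Pi_n^\perp y=\Pi_n^\perp\sum_iu_iw_i$. Given $X_i$ and the first $i-1$ units, $w_i$ is fixed and $u_i$ has mean zero by Assumption 1. The terms $u_iw_i$ are therefore square integrable martingale differences, and

$$
E\|\Pi_n^\perp y\|^2\le E\Big\|\sum_{i=1}^nu_iw_i\Big\|^2=\sum_{i=1}^nE[u_i^2\rho_{i-1}(X_i)]=\sum_{k=0}^{n-1}E[u_0^2\rho_k(X_0)], \tag{6}
$$

where unit $0$ is an independent draw from the same distribution.

*Average over neighbors.* Call $x$ typical if $\nu\{x':\|K_{x'}-K_x\|<\eta\}>0$ for every $\eta>0$. A finite Borel measure on the separable space $\mathcal H$ is concentrated on its support, so $\nu$-almost every $x$ is typical. By overlap, $T_0=Z_0=0$, and hence $u_0=0$, almost surely on the event that $X_0$ is not typical.

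Fix a typical $x$ and $\eta>0$. Let $J_k$ count the units $1\le j\le k$ with $Z_j=1$ and $\|K_{X_j}-K_x\|<\eta$. Then $J_k\to\infty$ almost surely. Taking $c_j=1/J_k$ for these units and $c_j=0$ for the others gives

$$
\rho_k(x)\le\eta^2+\sigma^2/J_k .
$$

Thus $u_0^2\rho_k(X_0)\to0$ almost surely. This sequence is dominated by the integrable variable $M^2u_0^2$, so the terms of the last sum in (6) tend to zero and the sum is $o(n)$.

This proves $nE[R^2]\to0$ and hence (3). Expansion (4) and efficiency follow from (3) by the standard calculation in Appendix A. $\square$

## A Asymptotics of the Ratio and Efficiency

Expansion (4) follows from (3), Slutsky's lemma, and the identity

$$
\hat\psi^c-\psi^c=\frac{(\hat\psi-\psi)-\psi^c(n_T/n-p_T)}{n_T/n}.
$$

An estimator of a pathwise differentiable parameter is regular and efficient if and only if it is asymptotically linear in the efficient influence function (van der Vaart, 1998, Lemma 25.23). We check that $\iota$ and $\iota^c$ are those functions.

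Let $dP_t=(1+ts)\,dP$ for a bounded, mean zero score $s$. Under $P_t$ the regression function is

$$
m_t(x)=m(x)+\frac{t\,q(x)}{1+tE[s\mid X=x,Z=1]},\qquad q(x)=E[\varepsilon s\mid X=x,Z=1],
$$

and $q$ is bounded. By Assumption 1, the derivative of $\psi(P_t)=E[(1+ts)Tm_t(X)]$ at $t=0$ is

$$
E[sTm(X)]+E[Tq(X)]=E[sTm(X)]+E[Zg(X)q(X)]=E[s\iota].
$$

Such scores are dense among the mean zero square integrable functions, so $\iota$ is the efficient influence function of $\psi$. That of $p_T$ is $T-p_T$, and the quotient rule gives $\iota^c$ for $\psi^c$.

## B Proof of Theorem 3

We repeatedly use the inequality

$$
\frac{t}{\mu+t}\le\Big(\frac t\mu\Big)^a\qquad\text{for } t,\mu>0,\ a\in[0,1]. \tag{7}
$$

### B.1 The noise term bound

Take $h=L(L+\lambda)^{-1}g$. By (7),

$$
\|g-h\|_{L_2(\nu)}^2+\lambda\|h\|^2=\sum_j\frac{\lambda g_j^2}{\mu_j+\lambda}\le\lambda^{2\kappa_g}\|g\|_{\kappa_g}^2 .
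$$

Since $g\ge0$, we have $E[u_i^2\mid X_i]\le E[T_i+Z_ig(X_i)^2\mid X_i]\le G(1+G)E[Z_i\mid X_i]$. Also $t\le\theta\log(1+t)$ for $0\le t\le M^2/\sigma^2$. So (6) gives

$$
E\|\Pi_n^\perp y\|^2\le\sigma^2\theta G(1+G)\,E\sum_{i=1}^n\log\{1+Z_i\rho_{i-1}(X_i)/\sigma^2\}.
$$

Now $\|\Pi_{i-1}^\perp a_i\|^2=\sigma^2+Z_i\rho_{i-1}(X_i)$. By Gram–Schmidt, the sum of logarithms equals

$$
\log\det\big(\sigma^{-2}\langle a_i,a_k\rangle\big)_{i,k\le n}=\operatorname{tr}\log(1+S),\qquad S=\sigma^{-2}\sum_{i=1}^nZ_iK_{X_i}\otimes K_{X_i}.
$$

Evaluate the trace in the orthonormal basis $\varphi_j=\mu_j^{1/2}\phi_j$ of $\mathcal H$. Jensen's inequality, applied to the spectral measure of $S$ and then to the expectation, gives

$$
E\langle\varphi_j,\log(1+S)\varphi_j\rangle\le\log(1+E\langle\varphi_j,S\varphi_j\rangle)=\log(1+\mu_j/\lambda).
$$

Together with (5), these bounds yield

$$
E\|r\|^2\le E\|\Pi_n^\perp y\|^2+E\|z_h\|^2\le n\sigma^2\Delta. \tag{8}
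$$

Therefore $n^2E[N^2]\le\bar v\,E|\hat\gamma-\gamma^\star|^2\le\bar vn\Delta$.

### B.2 The bias term bound

We have $nB=-\langle r,(m,0)\rangle$, and Lemma 1 gives $r=z_h+\Pi_n^\perp(y-z_h)$. By Cauchy–Schwarz and (8),

$$
E|B|\le\lambda|\langle h,m\rangle|+(2\lambda\Delta)^{1/2}\big(E\|\Pi_n^\perp(m,0)\|^2\big)^{1/2}. \tag{9}
$$

For the first term, (7) with $a=\kappa_m+\kappa_g$ gives

$$
\lambda|\langle h,m\rangle|\le\sum_j\frac{\lambda|g_jm_j|}{\mu_j+\lambda}\le\lambda^{\kappa_m+\kappa_g}\|g\|_{\kappa_g}\|m\|_{\kappa_m}\le\lambda^{\kappa_m}\Delta^{1/2}\|m\|_{\kappa_m}.
$$

For the second, approximate $(m,0)$ by $n^{-1}\sum_iZ_if(X_i)a_i$, where $f=(L+\theta\lambda)^{-1}m$. The first component of this approximation is an iid average with mean $Lf$ and variance at most $M^2\|f\|_{L_2(\nu)}^2/n$. Its second component has mean square $\sigma^2\|f\|_{L_2(\nu)}^2/n$. As $(M^2+\sigma^2)/n=\theta\lambda$,

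$$
E\|\Pi_n^\perp(m,0)\|^2\le\|m-Lf\|^2+\theta\lambda\|f\|_{L_2(\nu)}^2=\sum_j\frac{m_j^2}{\mu_j}\,\frac{\theta\lambda}{\mu_j+\theta\lambda}\le(\theta\lambda)^{2\kappa_m-1}\|m\|_{\kappa_m}^2 .
$$

Substituting into (9) and using $1\le\theta^{2\kappa_m-1}\le\theta$ gives

$$
E|B|\le(1+\sqrt2)\,\|m\|_{\kappa_m}\lambda^{\kappa_m}(\theta\Delta)^{1/2}. \qquad\square
$$
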